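# Fully Invariant Optimization in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an optimization method for deep ReLU networks can do if it is invariant to every function-preserving transformation of the weights. If it moves the weights continuously and ignores disconnected units, it can only apply affine changes to the input and output of the initial function, or pass to a limit of such changes. With $d\ge2$ inputs it therefore has at most $d^2+d+2$ degrees of freedom, whatever the width, the loss and the data.

## 1 Introduction

Many weight settings of a neural network compute the same function, and gradient descent treats them differently. This has motivated methods whose behavior depends less on the weights and more on the function. **Path-SGD** (Neyshabur et al., 2015) and **DDP-SGD** (Neyshabur et al., 2016) are exactly invariant to node-wise rescaling. Neyshabur et al. (2016, Section 7) also stated the final goal of this program: an algorithm that shares *every* invariance of the network. They expected such an algorithm to make careful initialization unnecessary.

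In this paper, we characterize what these algorithms can do (Section 3). An invariant method that starts from a function $f$ can only reach the functions

$$x\mapsto a\,f(Tx)+b,\qquad a>0,\quad b\in\mathbb R,\quad T\text{ invertible and affine},\tag{1}$$

and their limits. Conversely, every continuous motion of the form (1) is performed by some invariant method. The result holds for every initialization and all widths, once the depth is logarithmic in the input dimension. It places no restriction on the computation the method may use.

Full invariance thus makes the initialization permanent. In particular, an invariant method stays near chance level on random training labels, at widths where gradient descent fits them exactly.

The reason is a rigidity property of ReLU networks (Section 4). An invariant method must make the same change of function from every weight setting that computes $f$. For any $f$ with rational coefficients, we construct four such settings whose only common small changes are those in (1).

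### Related Works

Rescaling-invariant methods were also proposed by Badrinarayanan et al. (2015) and Meng et al. (2019). The natural gradient (Amari, 1998; Ollivier, 2015) is invariant to smooth reparametrization in the limit of small steps, and Song et al. (2018) improve the order of this invariance.

Much recent work describes the invariances of the network itself. Grigsby et al. (2023) list mechanisms that produce invariances beyond rescaling and permutation. Grillo and Montúfar (2026) show that most architectures have open sets of weights with no further invariances. Gegenfurtner et al. (2026) classify the generic invariances of three-layer bottleneck networks. These works do not ask which algorithms respect all invariances.

The closest results show that equivalent weights can behave differently. Grigsby et al. (2022) give equivalent weights with different degrees of freedom. Van Oostrum et al. (2023) show that the natural gradient of an overparametrized model can depend on the parameter that represents a function. Elbrächter et al. (2019) and Petersen et al. (2021) show that nearby functions need not have nearby weights. These results exhibit particular changes that particular weights cannot follow. We determine, for every function, the motions that all of its weight settings can follow.

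We use two known tools. One is the decomposition of piecewise linear functions into maxima (Wang and Sun, 2005), which gives networks of logarithmic depth (Arora et al., 2018). Our proof of it follows the reduction in Hertrich et al. (2021) and Koutschan et al. (2023). The other is von Staudt's encoding of arithmetic by incidences (see Richter-Gebert, 2011). Bertschinger et al. (2023) encoded arithmetic in ReLU networks in a different way, to prove hardness of training.

## 2 Feedforward Nets and Update Rules

We consider fully connected networks with biases, $d$ inputs, $L$ hidden layers of ReLUs $[z]_+=\max(z,0)$, and one linear output. The input $z$ of a unit is its *activation*. An *architecture* is a list of $L$ hidden widths, and weights $w$ define a function $f_w:\mathbb R^d\to\mathbb R$. Throughout,

$$d\ge2,\qquad L\ge D+2,\qquad D=\lceil\log_2(d+1)\rceil .$$

For example, four hidden layers suffice for $d=3$, and twelve for $d=784$.

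The function $f_w$ is continuous and piecewise linear (CPWL). A *piece* of a CPWL function $f$ is an affine function that agrees with $f$ on a nonempty open set. We identify affine functions with their coefficient vectors. If $\theta=(\ell_1,\dots,\ell_N)$ lists the distinct pieces of $f$, there are index sets $I_1,\dots,I_q$ such that (Ovchinnikov, 2002)

$$f=\min_{j}\max_{i\in I_j}\ell_i .\tag{2}$$

Having fixed such a formula, we write $f_{\theta'}$ for its value on another list $\theta'$. The *orbit* $\mathcal O(f)$ is the set of functions (1). These affine changes also act on lists, entry by entry, and the action commutes with (2).

### Invariances and Idle Units

An *update rule* is a family of maps $\mathcal A_\eta$ on the weights of each architecture, such that $\mathcal A_\eta(w)\to w$ as the step size $\eta$ tends to $0$.

A *training process* is its continuous-time counterpart. It is a family of maps $\Phi_{s,t}$, $0\le s\le t$, such that $\Phi_{s,s}$ is the identity, $\Phi_{t,u}\circ\Phi_{s,t}=\Phi_{s,u}$, and $\Phi_{s,t}(w)$ is continuous in $t$.

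Both may depend in any way on the loss, the data and a fixed random seed. Neither needs to be continuous in $w$. Writing $\mathcal A$ for any of these maps, we say that the rule or process:

- is **fully invariant** if $f_w=f_{w'}$ implies $f_{\mathcal A(w)}=f_{\mathcal A(w')}$, for $w,w'$ in the same architecture. This is the property asked for by Neyshabur et al. (2016).
- is **invariant along segments** if this holds whenever all weights on the segment from $w$ to $w'$ compute the same function. This is a weaker requirement.
- **ignores idle units** if $f_{\mathcal A(w)}$ is unchanged when $w$ is padded with hidden units whose incoming weights, bias and outgoing weights are all zero.

Idle units receive zero gradient, so the last property holds for gradient descent, and for Path-SGD and DDP-SGD with the convention $0/0=0$.

**Lemma 1.** *If $\mathcal A$ is invariant along segments and ignores idle units, then $f_w=f_{w'}$ implies $f_{\mathcal A(w)}=f_{\mathcal A(w')}$, even when $w$ and $w'$ have different widths.*

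*Proof.* Pad $w$ with enough idle units to hold $w'$ beside it. Grow the hidden weights of $w'$ from zero, keeping its output weights at zero. Then interpolate between the two output layers. Finally, shrink the hidden weights of $w$ to zero. The function is constant on these three segments, and the last one ends at a padded copy of $w'$. ∎

## 3 What Invariant Optimization Can Do

We first consider a single step from rational weights, which include all floating-point weights. Proofs that do not appear in the text are given in Appendix A.

**Theorem 1.** *Let $\mathcal A_\eta$ be an update rule that is invariant along segments and ignores idle units. For every $w$ with rational entries there is $\eta_0>0$ such that*

$$f_{\mathcal A_\eta(w)}\in\mathcal O(f_w)\qquad\text{for all }0<\eta<\eta_0 .$$

Our main result covers all weights and all times. Closures are taken under locally uniform convergence.

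**Theorem 2.** *Let $\Phi$ be a training process that is invariant along segments and ignores idle units. Let $w$ be any weights, and let $f_t$ be the function computed by $\Phi_{0,t}(w)$.*

1. *For every $t_0$ there is $t_1>t_0$ such that $f_t\in\mathcal O(f_{t_0})$ for $t_0\le t<t_1$.*
2. *For every $t\ge0$, the function $f_t$ lies in the closure of $\mathcal O(f_0)$.*

*Conversely, let $(a_t,T_t,b_t)$ be a continuous curve of affine changes that starts at the identity. Then some fully invariant process that ignores idle units has $f_t=a_t\,f_0\circ T_t+b_t$.*

The closure is needed. Shrinking all biases linearly to zero is fully invariant. It gives $f_t(x)=(1-t)f_0(x/(1-t))$, whose limit at $t=1$ is usually outside the orbit.

A network can have as many degrees of freedom as it has parameters, less the number of hidden units (Grillo and Montúfar, 2026). An invariant method can use at most $d^2+d+2$ of them. This limits what it can fit.

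**Corollary 1.** *Fix inputs $x_1,\dots,x_m$ and initial weights with widths at most $n$. Draw independent uniform labels $y_i\in\{\pm1\}$. With probability at least $1-\delta$, every process as in Theorem 2 satisfies, at all times,*

$$\frac{\#\{i:y_if_t(x_i)>0\}}{m}\le\frac12+\sqrt{\frac{(d^2+d+1)(L+1)\ln(2mn+1)+\ln(1/\delta)}{2m}} .$$

*Proof.* Strict inequalities persist under small changes, so it suffices to consider $\mathcal O(f_0)$. Its sign vectors on the inputs are those of $f_0(Tx_i)-c$, where $(T,c)$ has $p=d^2+d+1$ parameters. Once the signs in earlier layers are fixed, the at most $mn$ activations of the next layer are affine in these parameters. They therefore take at most $(2mn+1)^p$ sign vectors. This gives at most $(2mn+1)^{p(L+1)}$ sign vectors at the output. Apply Hoeffding's inequality and a union bound. ∎

For fixed $d$ and $L$, the bound tends to $1/2$ whenever $\ln n=o(m)$. In contrast, gradient descent from a random initialization fits arbitrary labels on normalized inputs, at a width polynomial in $m$, $L$ and the inverse separation of the inputs (Allen-Zhu et al., 2019).

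The assumption on idle units only provides room for our construction. A single architecture has this room if it is wide compared with the initial function.

**Theorem 3.** *For every $N$ there is $W=W(N,d,L)$ with the following property. Let a fully invariant training process be defined on just one architecture, with all hidden widths at least $W$. If $f_0$ has at most $N$ pieces, then so does $f_t$ for every $t$.*

### Relation to the Natural Gradient

To first order, the change of function under a natural gradient step depends only on $f_w$ and on the span of the derivatives $\partial f_w/\partial w_e$. A smooth invertible reparametrization preserves this span. A function-preserving transformation need not. Theorem 1 shows that no choice of metric, damping or higher-order correction can restore full invariance, unless it confines small steps to (1).

## 4 Understanding Rigidity

Call a set of lists *rational* if it is a Boolean combination of finitely many polynomial equations and inequalities with integer coefficients. By the Tarski–Seidenberg theorem, quantifiers over the reals may also be used in its definition. Theorems 1–3 follow from the next statement.

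**Theorem 4.** *Let $f=f_\theta$ have distinct pieces $\theta=(\ell_1,\dots,\ell_N)$. Let $S$ be a rational set that contains $\theta$ and is closed under affine changes, and let $\delta>0$. Every architecture with hidden widths at least $W(N,d,L,S)$ has four weight settings that compute $f$, with neighborhoods that have the following property. If a function $f'$ is computed by some weights in each of the four neighborhoods, then*

$$f'=f_{\theta'}\quad\text{for some }\theta'\in S\text{ with }\|\theta'-\theta\|<\delta .$$

The first network is arbitrary. It only supplies a bound $B$ on the norms of the pieces of $f'$. Two more networks control the regions on which $f'$ is affine, and the fourth controls its values.

### 4.1 Pattern-based control of perturbations

A *pattern* $\pi$ declares each hidden unit on or off. Replace each ReLU by the identity or by zero accordingly. Any affine combination $F$ of unit outputs then becomes an affine function $F^\pi_w$ of the input, which depends continuously on $w$. We call it the *formal value* of $F$.

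A pattern *occurs* at $\tilde w$ if, on some nonempty open set of inputs, exactly its on-units have positive activation. These open sets have dense union. On each of them, the network $\tilde w$ computes $F^\pi_{\tilde w}$, which is close to $F^\pi_w$ when $\tilde w$ is close to $w$.

Suppose that a combination $G$ is identically zero at $w$. Adding $\Lambda G$ to the output does not change the function, however large $\Lambda$ is. But a perturbation at which a pattern with $G^\pi_w\ne0$ occurs now has a piece of norm larger than $B$. In this way we can forbid patterns.

An *arrangement* $\mathcal R$ is a finite set of nonconstant affine functions, no two of them proportional. We identify its members with their hyperplanes, and say that it contains a function if it contains a nonzero multiple of it. Its *cells* are the components of the complement of the hyperplanes. The nonconstant differences of the pieces of $F$ form the arrangement $\mathcal H(F)$. A *frame* is the set $\{x_1,\dots,x_d,1+\sum_jx_j\}$ in some affine coordinates.

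**Lemma 2.** *Let $F_1,\dots,F_k$ be CPWL, and let $\mathcal R$ contain a frame and every $\mathcal H(F_i)$. For any number of layers that is at least $D$, and all sufficiently large widths, there is a stack of ReLU layers with weights $w$ as follows. Its first layer has a unit with activation $r$ for each $r\in\mathcal R$. Affine combinations of its last layer compute $F_1,\dots,F_k$ and a function $G\equiv0$.*

*Let $\tilde w$ be close to $w$, and suppose $G^\pi_w=0$ for every pattern $\pi$ that occurs at $\tilde w$. Write $\tilde r$ for the perturbation of $r$, with $\tilde 1=1$. Then:*

*(a) the output of every unit is affine on each cell of $\tilde{\mathcal R}=\{\tilde r:r\in\mathcal R\}$;*

*(b) any three linearly dependent members of $\mathcal R\cup\{1\}$ remain dependent.*

### 4.2 Combinatorial characterization of the first layer

Property (b) is very restrictive when $\mathcal R$ has many dependent triples. For a map $\tau$ on real numbers, let $r^\tau$ be obtained by applying $\tau$ to each coefficient of $r$.

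**Lemma 3.** *Let $K\subset\mathbb R$ be a finite set that contains $0$ and $\pm1$. There is an arrangement $\mathcal R_K$, containing every nonconstant affine function with coefficients in $K$, such that every small perturbation with property (b) has the following form. There are an invertible affine map $T$ and a map $\tau:K\to\mathbb R$ such that:*

- *$\tau$ fixes $0$ and $\pm1$, and respects all sums and products within $K$;*
- *$\tilde r$ is a positive multiple of $r^\tau\circ T$ whenever $r$ is nonconstant with coefficients in $K$.*

*Both $T$ and $\tau$ tend to the identity as the perturbation tends to zero.*

This lets us preserve any rational set $S\ni\theta$. Evaluate the polynomials defining $S$ at $\theta$ by additions and multiplications, and put all intermediate values in $K$. A polynomial that vanishes at $\theta$ then vanishes at $\theta^\tau$. The others keep their signs, because $\tau$ is close to the identity. Hence

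$$\theta^\tau\in S.\tag{3}$$

The cells of $\mathcal H(f)$ correspond to the strict orderings of $\ell_1(x),\dots,\ell_N(x)$ that arise for some $x$. Having a given set of such orderings is a rational condition on $\theta$.

**Lemma 4.** *Given $f$ and $B$, there are two networks computing $f$ with the following property. Let $f'$ have pieces of norm at most $B$ and be computed close to both networks. Then $f'$ is affine on the cells of a small perturbation of $\mathcal H(f)$, and these cells have the same sign vectors as the cells of $\mathcal H(f)$.*

*Proof.* Choose $K$ to contain the coefficients of the $\ell_i$ and of their differences, and so that (3) preserves the set of orderings. Apply Lemma 2 to $f$ twice, with $L$ layers. The first time use $\mathcal R_K$. The second time use $\mathcal H(f)$ together with a frame that shares no hyperplane with $\mathcal R_K$. In both networks take the output $f+\Lambda G$. For large $\Lambda$, the bound $B$ forces $G^\pi_w=0$ for all occurring patterns.

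By (a), a hyperplane across which $f'$ changes its piece belongs to both perturbed arrangements. For small perturbations it must then come from a common hyperplane, that is, from $\mathcal H(f)$. So $f'$ is affine on the cells of the first network's perturbation of $\mathcal H(f)$. By (b) and Lemma 3, these cells are given by the orderings of $\theta^\tau\circ T$. ∎

For a cell $P$ of $\mathcal H(f)$, let $\ell_P$ be the piece of $f$ on $P$. Let $\ell'_P$ be the piece of $f'$ on the corresponding perturbed cell.

### 4.3 Control of the values

It remains to tie the pieces $\ell'_P$ to each other. We pass the function through a layer with few active units. The activations of the following layer then satisfy a linear relation, and some such relation survives every perturbation.

**Lemma 5.** *Let $f$ be nonconstant, and let $S\ni\theta$ be rational. There is a further network computing $f$ with the following property. If $f'$ is as in Lemma 4 and is also computed close to this network, then there are $a,b,T,\tau$ with $\theta^\tau\in S$ and*

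$$\ell'_P=a\,\ell_P^\tau\circ T+b\qquad\text{for every cell }P.$$

*As the perturbations tend to zero, $a\to1$, $b\to0$, and $T,\tau$ tend to the identity.*

## 5 Conclusion and Future Work

We characterized the trajectories of fully invariant optimization in deep ReLU networks. They consist of affine changes of the input and output, and their limits. A method that moves the weights continuously, ignores idle units and learns anything more must depend on the parametrization.

The rigid networks are wide and non-generic, and the argument uses exact invariance. It remains open what is possible under approximate invariance, or under invariance at almost all weights. We also do not cover depths below $D+2$, methods with internal state such as momentum, or methods that jump to distant equivalent weights.

## A Proofs

### Proof of Lemma 2

**Sums of maxima.** By (2) and inclusion–exclusion, each $F_i$ is a linear combination of maxima of subsets of its pieces. We show that the slopes within each maximum can be made affinely independent.

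Suppose the slopes of $(\ell_j)_{j\in I}$ are affinely dependent. Then there are disjoint nonempty $I',J\subset I$ such that a convex combination over $I'$ exceeds a convex combination over $J$ by a nonnegative constant. Hence $\max_{I\setminus J}\ell_j\ge\min_J\ell_j$ everywhere, and

$$\sum_{A\subseteq J}(-1)^{|A|}\max_{j\in(I\setminus J)\cup A}\ell_j=0 .$$

Indeed, at any input the terms cancel in pairs, obtained by adding or removing a minimizer over $J$. This expresses the maximum over $I$ through smaller maxima. Repeating the step leaves only maxima with affinely independent slopes. Each has at most $d+1$ entries.

**Families.** Call the list of entries of each remaining maximum a *family*. Next, scale each dependent triple of distinct members of $\mathcal R\cup\{1\}$ so that it reads $\rho_3=\rho_1+\rho_2$, with $\rho_2$ and $\rho_3$ nonconstant. Add $(0,\rho_1,\rho_3)$ as a further family.

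In every family, the differences are contained in $\mathcal R\cup\{1\}$. Moreover, $u-v$ and $u'-v$ are linearly independent for any three distinct members $u,u',v$.

**The stack.** Use the coordinates of the frame, and put $r_*=1+\sum_jx_j$. The first layer has the activations $r\in\mathcal R$, together with $-x_1,\dots,-x_d$ and $-r_*$. Later layers read the input as $\hat x_j=[x_j]_+-[-x_j]_+$, and read $|r|$ as $2[r]_+-r(\hat x)$.

Any affine combination of one layer's outputs can be carried through the next layer as the difference of two units whose weights and biases are all positive. These *carrying* units stay on at every input under small perturbations. We use them to keep all needed quantities available.

Surplus units in the first layer get the constant activation $-1$. Surplus units in later layers get negative weights and biases, so they stay off. From now on, we only consider patterns in which carrying units are on and later surplus units are off.

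A *formula* is built from distinct members of one family, its *leaves*, by binary maxima and minima. A single leaf has height $0$. Take any unordered pair of formulas $A,A'$ from one family, with disjoint leaves and heights less than $D$. If both are leaves, $|A-A'|$ is already available from the first layer or is a constant. Otherwise, add a unit $[A-A']_+$ in the layer numbered one more than the larger height, and read $|A-A'|$ as $2[A-A']_+-(A-A')$. In both cases, read the maximum and minimum of the pair as

$$\tfrac12\big(A+A'\pm|A-A'|\big).$$

Balanced formulas compute all the required maxima within $D$ layers. So the stack computes every $F_i$.

**The function $G$.** The following combinations vanish identically:

$$[r_*]_+-[-r_*]_+-r_*(\hat x),\tag{4}$$

$$|\min(A_1,A_2)-A'|+|\max(A_1,A_2)-A'|-|A_1-A'|-|A_2-A'|.\tag{5}$$

We include (5) whenever its terms are defined. We also include the output of each surplus first-layer unit.

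Let $G$ be a generic linear combination of these expressions. There are finitely many patterns, so we can arrange that $G^\pi_w=0$ only if each expression has formal value zero.

**Proof of (a).** Let $G^\pi_w=0$, and drop the subscript $w$. Surplus first-layer units are off, since otherwise their formal value is $-1$.

Let $\mu_j$ count the on-units among $\pm x_j$, and let $\mu_*$ count those among $\pm r_*$. By (4),

$$\mu_*\Big(1+\sum_jx_j\Big)=1+\sum_j\mu_jx_j .$$

All these counts therefore equal $1$, and $\hat x^\pi=x$. It follows that $|\rho|^\pi=s(\rho)\rho$ for every $\rho$ contained in $\mathcal R\cup\{1\}$, with a sign $s(\rho)=\pm1$. Where $\pi$ occurs, $s(\rho)$ is the sign of $\tilde\rho$.

The formal value of a formula is always one of its leaves. We claim that

$$|A-A'|^\pi=s(A^\pi-A'^\pi)\,(A^\pi-A'^\pi).\tag{6}$$

This holds for two leaves. Otherwise, we may assume that $A$ is the minimum or maximum of $A_1,A_2$, and we use induction on the total number of leaves. The formal values of this minimum and maximum are $A_1^\pi$ and $A_2^\pi$, in some order. So the first two terms of (5) have formal sum

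$$\pm(A_1^\pi-A'^\pi)\pm(A_2^\pi-A'^\pi).$$

The last two terms are given by the induction hypothesis. The two differences are linearly independent, so the signs must match. This proves (6).

By (6), the signs $s(r)$, $r\in\mathcal R$, determine the state of every unit. Only one pattern therefore occurs in each cell of $\tilde{\mathcal R}$, and (a) follows by continuity.

**Proof of (b).** Take a family $(0,\rho_1,\rho_3)$, and consider the unit that compares $\max(\rho_1,\rho_3)$ with $0$. It exists because $D\ge2$. By (6), its state is given by the sign of $\tilde\rho_3$ where $\tilde\rho_2>0$, and by the sign of $\tilde\rho_1$ where $\tilde\rho_2<0$.

Suppose that $\tilde\rho_1\tilde\rho_3<0$ somewhere on the hyperplane $\tilde\rho_2=0$. Then the unit changes state across an open part of this hyperplane, so its activation vanishes there. On an adjacent cell with $\tilde\rho_2>0$, the activation is thus a multiple of $\tilde\rho_2$. But it is also close to its formal value $\pm\rho_3$, which is independent of $\rho_2$. This is impossible for small perturbations. Hence

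$$\tilde\rho_1\tilde\rho_3\ge0\quad\text{on }\{\tilde\rho_2=0\}.$$

If $\rho_1$ is constant, then $\tilde\rho_3$ does not change sign on this hyperplane, so it is constant there. Thus parallel hyperplanes stay parallel. This proves (b) for triples that contain $1$, and for triples of parallel hyperplanes.

In any other dependent triple, no two hyperplanes are parallel. The restrictions of $\tilde\rho_1$ and $\tilde\rho_3$ to the hyperplane are then nonconstant affine functions with nonnegative product. They are therefore proportional, which gives (b). ∎

### Proof of Lemma 3

Let $K'=\{\pm c/c':c,c'\in K,\ c'\ne0\}$. Let $\mathcal R_K$ consist of the nonconstant affine functions with coefficients in $K'$, up to scaling. Regard nonzero affine functions as points of a projective space, and write $u\vee v$ for the line through two of them.

The perturbation preserves collinear triples. Since it is small, it also preserves non-collinear triples. So if a point is the intersection of two lines spanned by points of $\mathcal R_K\cup\{1\}$, its image is the intersection of the image lines.

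The points $1,x_j,x_j+1$ are collinear. Hence $x_j+1$ is sent to $\kappa_j\tilde x_j+1$, with $\kappa_j$ close to $1$. Put $T=(\kappa_j\tilde x_j)_{j\le d}$, and compose all perturbed functions with $T^{-1}$. Now $1$, $x_j$ and $x_j+1$ are fixed. Define $\tau$ on $K'$ by $x_1+c\mapsto x_1+\tau(c)$. It fixes $0$ and $1$.

For $c\ne0$ and $i\ne j$, we find the following images in turn.

| Point | Intersection of | Image |
|---|---|---|
| $x_i-x_j$ | $x_i\vee x_j$ and $(x_i+1)\vee(x_j+1)$ | $x_i-x_j$ |
| $x_j+c$, for $j\ne1$ | $x_j\vee1$ and $(x_1+c)\vee(x_1-x_j)$ | $x_j+\tau(c)$ |
| $x_i-cx_j$ | $x_i\vee x_j$ and $(x_i+c)\vee(x_j+1)$ | $x_i-\tau(c)x_j$ |

If $c,c',cc'\in K'$, the collinear points $x_1-cx_2$, $x_2+c'$ and $x_1+cc'$ give $\tau(cc')=\tau(c)\tau(c')$. In particular $\tau(-1)^2=1$. Closeness to the identity gives $\tau(-1)=-1$, so $\tau$ is odd.

Now let $r$ have coefficients in $K'$, with some $x_i$ having coefficient $1$. We show that $r\mapsto r^\tau$ by induction on the number of nonzero terms. The case of at most two terms is covered above. Otherwise, take two further nonzero terms $cu$ and $c'u'$, where $u,u'\in\{1,x_1,\dots,x_d\}$. The point $r$ is the intersection of $(r-cu)\vee u$ and $(r-c'u')\vee u'$. By induction, the image lines meet at $r^\tau$.

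If $c,c',c+c'\in K'$, the collinear points $x_1+c$, $x_2+c'$ and $x_1+x_2+c+c'$ now give $\tau(c+c')=\tau(c)+\tau(c')$.

Finally, let $r$ be nonconstant with coefficients in $K$. Divide it by a nonzero coefficient of some $x_i$, and use multiplicativity. This shows that $r$ is sent to a multiple of $r^\tau$. The multiple is positive because the perturbation is small. ∎

### Proof of Lemma 5

**Levels.** For each cell $P$ of $\mathcal H(f)$, the set $f(P)$ is an open interval or a single point. In the second case we call $P$ *flat*. Remove these points, and the finite endpoints of these intervals, from the range of $f$. What remains is a finite sequence of consecutive open intervals, which we call *elementary*. Each of them lies in some $f(P)$, and each non-flat $f(P)$ contains one of them.

Choose a small $h>0$ and numbers $c_1,\dots,c_J$. Define *levels* $s_{ij}=c_j+ih$ for $i=0,1,2$, and call $(s_{0j},s_{1j},s_{2j})$ a *column*. We take the following columns, with all levels distinct:

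1. For each elementary interval, two columns inside it.
2. For each two consecutive intervals, two columns whose top level is in the upper interval and whose other levels are in the lower one.
3. For each value of $f$ on a flat cell, one column with this value at one end and its other levels in one elementary interval.

**An encoding of $f$.** Let $\mathcal Y$ be the affine space of all $(\alpha,\beta)\in\mathbb R^3\times\mathbb R^J$ with $\sum_i\alpha_i=\sum_j\beta_j=1$. It has dimension $k=J+1$. The $J+3$ functions $\alpha_i,\beta_j$ span all affine functions on $\mathcal Y$. Up to scaling, their only linear relation is $\sum_i\alpha_i=\sum_j\beta_j$.

Let $y^{ij}$ be the point with $\alpha_i=\beta_j=1$ and all other entries zero. Put

$$\lambda=h\sum_i i\,\alpha_i+\sum_jc_j\beta_j,\qquad \Psi=\lambda+\varepsilon\Big(\sum_i[\alpha_i]_++\sum_j[\beta_j]_+-2\Big).$$

Then $\Psi(y^{ij})=s_{ij}$.

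Choose directions $e$ and $\nu$ in $\mathcal Y$ along which every $\alpha_i$ and $\beta_j$ has nonzero derivative, and along which $\lambda$ has derivative $1$ and $0$ respectively. This is possible because the linear part of $\lambda$ is not proportional to that of any $\alpha_i$ or $\beta_j$. Take $\varepsilon>0$ so small that the derivative of $\Psi$ along $e$ lies in $[\frac12,\frac32]$, for every on/off choice of its ReLUs.

Let $Y:\mathbb R\to\mathcal Y$ be CPWL and equal to $y^{ij}$ near each $s_{ij}$. Let $\chi$ be a CPWL function supported in the flat cells. In each flat cell, we require two points near which $\chi$ is a nonconstant affine function vanishing at the point, with two different zero hyperplanes. Define

$$y(x)=Y(f(x))+\chi(x)\,\nu+\xi(x)\,e,$$

where $\xi(x)$ is the unique number for which $\Psi(y(x))=f(x)$. The map $y$ is CPWL.

In a non-flat cell $P$, *mark* the hyperplane $\{\ell_P=s_{ij}\}$ for each level in $f(P)$. In a flat cell, mark the two zero hyperplanes of $\chi$ near the chosen points. These marked portions have the following property:

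$(*)$ On a marked portion at level $s_{ij}$ we have $y=y^{ij}$, and every $\alpha_{i'}\circ y$ with $i'\ne i$ and every $\beta_{j'}\circ y$ with $j'\ne j$ changes sign across it.

In a non-flat cell, this holds because $\chi=0$ and $\xi$ locally has the sign of $f-s_{ij}$. In a flat cell we have $|\xi|=O(\varepsilon)|\chi|$, so for small $\varepsilon$ the term $\chi\nu$ determines the signs.

**The network.** Let $K$ contain the coefficients of all $\ell_P$ and $\ell_P-s_{ij}$, the numbers $c_j,ih,s_{ij}$, and the values needed for (3). Choose affine coordinates $y_1,\dots,y_k$ on $\mathcal Y$ with $e$ as the first coordinate direction. Apply Lemma 2 to $y_1(x),\dots,y_k(x)$, with $L-2$ layers. Use an arrangement $\mathcal R$ that also contains $\mathcal R_K$ and all marked hyperplanes.

On each marked portion, center a small closed ball that meets no other hyperplane of $\mathcal R$. Choose constants $C_m$ with $y_m+C_m>0$ on all these balls. Layer $L-1$ has the $2k$ activations

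$$\pm(y_1+\Lambda G+C_1),\qquad\pm(y_m+C_m)\quad(2\le m\le k).$$

Layer $L$ recovers each $y_m$ as the difference of the two corresponding outputs, minus $C_m$. It has the $J+3$ activations $\alpha_i,\beta_j$ and two carrying units for $\lambda$. Surplus units in these two layers get negative weights and biases. The output is $\Psi(y)=f$.

For a pattern $\pi$, let $\mu_m\in\{0,1,2\}$ count the on-units in the $m$-th pair of layer $L-1$. The formal output is

$$\omega_0+\sum_m\omega_m\big(\mu_m(y_m^\pi+C_m)-C_m\big)+\omega_1\mu_1\Lambda G^\pi .$$

Here $\omega_1\ge\frac12$, and the $\omega_m$ and $y_m^\pi$ range over finite sets that do not depend on $C_1$ or $\Lambda$.

Fix $C_2,\dots,C_k$. Take $C_1$ so large that the formal output has norm greater than $B+1$ whenever $\mu_1=0$. Then take $\Lambda$ so large that the same holds whenever $\mu_1\ne0$ and $G^\pi\ne0$.

At a small perturbation that computes $f'$, every occurring pattern therefore has $G^\pi=0$. Lemmas 2 and 3 apply, and give $T$ and $\tau$ with $\theta^\tau\in S$.

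**Values on the marked hyperplanes.** On the chosen balls, exactly the $k$ units of layer $L-1$ with a plus sign are on. Let $\tilde y(x)\in\mathbb R^k$ be their outputs minus the constants $C_m$. There, the perturbed activations of layer $L$ are affine functions $\tilde\alpha_i,\tilde\beta_j$ of $\tilde y$, close to $\alpha_i,\beta_j$. The function $f'$ is an affine function of $\tilde y$ plus a positive combination of the $[\tilde\alpha_i]_+$ and $[\tilde\beta_j]_+$. Let $\Psi_+$ be the affine function obtained by dropping these ReLUs.

The $J+3$ perturbed functions still span the affine functions on $\mathbb R^k$, a space of dimension $J+2$. So they satisfy a linear relation close to the original one. After positive rescaling, we may write it as $\sum_i\tilde\alpha_i=\sum_j\tilde\beta_j$. We may also write

$$1=\sum_iu_i\tilde\alpha_i+\sum_jv_j\tilde\beta_j,\qquad\Psi_+=\sum_ip_i\tilde\alpha_i+\sum_jq_j\tilde\beta_j .$$

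Consider the ball on a marked hyperplane $H$ at level $s_{ij}$. The perturbed hyperplane $\tilde H$ divides it into two parts. The map $\tilde y$ is affine on each part by Lemma 2(a), and $f'$ is affine on the whole ball by Lemma 4.

A sum of convex functions is affine only if each term is affine. Hence none of the $\tilde\alpha_{i'}\circ\tilde y$ and $\tilde\beta_{j'}\circ\tilde y$ changes sign within a part. By $(*)$, those with $i'\ne i$ or $j'\ne j$ take opposite signs in the two parts. They therefore vanish on $\tilde H$ within the ball.

The remaining two, $\tilde\alpha_i$ and $\tilde\beta_j$, are positive there. By the linear relation they are equal, so their common value is $1/(u_i+v_j)$. On this portion of $\tilde H$, the function $f'$ thus has the constant value

$$\gamma(s_{ij})=\frac{p_i+q_j}{u_i+v_j}.\tag{7}$$

This value depends only on the level, and not on the cell.

For a flat cell $P$ with value $s$, the affine function $\ell'_P$ equals $\gamma(s)$ on two different hyperplanes. So $\ell'_P\equiv\gamma(s)$.

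For a non-flat cell, Lemma 3 shows that the perturbed marked hyperplanes are $\{\ell_P^\tau\circ T=\tau(s)\}$. Hence there are $a_P,b_P$ with

$$\ell'_P=a_P\,\ell_P^\tau\circ T+b_P,\qquad\gamma(s)=a_P\tau(s)+b_P\ \text{ for all levels }s\in f(P).\tag{8}$$

**Eight levels determine a ninth.** We claim that if $\gamma=a\tau+b$ at eight of the nine levels of three columns, then it also holds at the ninth.

Put $g_i=\tau(ih)$ and $t_j=\tau(c_j)$, so that $\tau(s_{ij})=g_i+t_j$. The $g_i$ are distinct, and so are the $t_j$. Renumber the rows and the three columns as $0,1,2$, with the ninth level at $(2,2)$. By (7), the equality at $(i,j)$ says that

$$\Delta_{ij}=p_i+q_j-\big(a(g_i+t_j)+b\big)(u_i+v_j)$$

vanishes. For $i,j\in\{1,2\}$,

$$\frac{\Delta_{ij}-\Delta_{i0}-\Delta_{0j}+\Delta_{00}}{(g_i-g_0)(t_j-t_0)}=-a\left(\frac{u_i-u_0}{g_i-g_0}+\frac{v_j-v_0}{t_j-t_0}\right).$$

The right side is a function of $i$ plus a function of $j$. It vanishes at $(1,1)$, $(1,2)$ and $(2,1)$, and hence at $(2,2)$. So $\Delta_{22}=0$, as claimed.

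**Conclusion.** By (8), on the levels in each elementary interval, $\gamma$ has the form $a\tau+b$. The coefficients are unique, since $\tau$ is injective for small perturbations.

Apply the claim to the two columns of type 1 in an interval and to each column of type 2 that leads to the next interval. The formula extends to two levels of that interval, so the coefficients agree. Thus a single pair $(a,b)$ serves all intervals. Columns of type 3 extend the formula to the values on flat cells. This gives $\ell'_P=a\,\ell_P^\tau\circ T+b$ for every cell.

Finally, $\ell'_P\to\ell_P$ as the perturbations tend to zero. Some $\ell_P$ is nonconstant, so $a\to1$ and $b\to0$. ∎

### Proof of Theorem 4

If $f$ is constant, give the last hidden layer negative weights and biases. All nearby networks then compute nearby constants, and the claim follows.

Otherwise, intersect $S$ with the set of lists that have the same strict orderings as $\theta$. This set is also rational and closed under affine changes. Take any network computing $f$, and let $B$ bound its formal outputs on a bounded neighborhood. Add the three networks of Lemmas 4 and 5. The numbers of cells, levels, hyperplanes and units in these constructions are bounded in terms of $N,d,L,S$. This gives $W$.

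Put $\ell'_i=a\,\ell_i^\tau\circ T+b$ and $\theta'=(\ell'_1,\dots,\ell'_N)$. Then $\theta'\in S$, and $\|\theta'-\theta\|<\delta$ for small neighborhoods. It remains to show that $f'=f_{\theta'}$.

Call $H\in\mathcal H(f)$ *visible* if it separates two adjacent cells with different pieces $\ell_i,\ell_j$. The corresponding cells in Lemma 4 differ in exactly one sign, so they are adjacent across the perturbation of $H$. Since $f'$ is continuous, that perturbation is $\{\ell'_i=\ell'_j\}$. Its orientation agrees with that of $\ell'_i-\ell'_j$, as both are close to $\ell_i-\ell_j$.

Now take a generic input $x$. Let $P$ be the cell of $\mathcal H(f)$ whose perturbation contains $x$. Let $Q$ be the cell given by the ordering of $\theta'$ at $x$. Then $f'(x)=\ell'_P(x)$, and (2) gives $f_{\theta'}(x)=\ell'_Q(x)$.

By the previous argument, $P$ and $Q$ lie on the same side of every visible hyperplane. So $\ell_P=\ell_Q$, and Lemma 5 gives $\ell'_P=\ell'_Q$. Continuity yields $f'=f_{\theta'}$. ∎

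### Proof of Theorem 1

The list $\theta$ of pieces of $f_w$ has rational coefficients. Its orbit $S$ is therefore a rational set. Let $w^1,\dots,w^4$ be the networks of Theorem 4. By Lemma 1, each $\mathcal A_\eta(w^i)$ computes $f_{\mathcal A_\eta(w)}$. For small $\eta$, these weights lie in the four neighborhoods. Hence $f_{\mathcal A_\eta(w)}=f_{\theta'}$ with $\theta'\in S$. ∎

### Proof of Theorem 2

Call a set of times *right-open* if, with each of its points $t$, it contains an interval $[t,t')$ with $t'>t$. A closed right-open subset of an interval contains every time of the interval after any of its points.

**Part 1.** Write $f_{t_0}=f_\theta$. Each piece $\ell_i$ is selected by (2) on some ball, and remains selected there for all lists close to $\theta$. By Lemma 1 and Theorem 4, there is $t_1>t_0$ such that $f_t=f_{\theta(t)}$ on $[t_0,t_1)$, with $\theta(t)$ close to $\theta$.

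The list $\theta(t)$ can be read off from $f_t$ on these balls. So it is continuous in $t$, and it lists the distinct pieces of $f_t$. We may therefore apply Lemma 1 and Theorem 4 again at each time in this interval. For every rational $S$ closed under affine changes, we obtain that

$$\{t:\theta(t)\in S\}\text{ is right-open.}\tag{9}$$

Write a list as a map $x\mapsto Mx+c\in\mathbb R^N$. Let $V$ be the column space of $M$, and let $V'=V+\operatorname{span}(\mathbf 1,c)$. Both spaces are unchanged by affine changes. By (9), after decreasing $t_1$, their dimensions are constant. Their orthogonal projection matrices are then continuous in $t$.

Let $u(t)$ be an entry of either matrix. For each rational number $q$, the set $\{t:u(t)=q\}$ is closed, and it is right-open by (9). So once $u$ takes a rational value, it keeps that value. A nonconstant continuous function would take two different rational values. Hence $u$ is constant, and so are $V$ and $V'$.

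Write $M,c$ for the values at $t_0$. Since $V$ is constant, $M(t)=MA$ for some invertible matrix $A$. Since $V'$ is constant, $c(t)=ac+Mv+b\mathbf 1$ for some $a,v,b$.

If $c\in V+\operatorname{span}(\mathbf 1)$, we may take $a=1$. Otherwise $a$ is unique, nonzero and continuous in $t$, and it equals $1$ at $t_0$. In both cases $a>0$. With $Tx=(Ax+v)/a$, we get $f_t=a\,f_{t_0}\circ T+b$.

**Part 2.** The closure of $\mathcal O(f_0)$ is preserved by affine changes. So the set of times at which it contains $f_t$ is right-open by Part 1. This set is also closed and contains $0$. It is therefore all of $[0,\infty)$.

**Converse.** An affine change can be applied to any network by composing the first-layer activations with $T$, multiplying the output layer by $a$, and adding $b$ to the output bias. Let $\Phi_{s,t}$ undo the change $(a_s,T_s,b_s)$ and apply $(a_t,T_t,b_t)$ in this way. This is a training process, and the resulting function depends only on the starting function. ∎

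### Proof of Theorem 3

Let $W$ be the largest width bound in Theorem 4 for at most $N$ pieces, with $S$ the set of all lists. The four networks then lie in the given architecture. By full invariance, the set of times at which $f_t$ has at most $N$ pieces is right-open.

This set is also closed. Along a convergent sequence of such times, the weights are bounded, and hence so are the pieces. Pass to a subsequence along which the lists of pieces converge. At every input, the limit function agrees with one of the at most $N$ limiting affine functions. So it has at most $N$ pieces.

The set contains $0$, and therefore it contains every $t\ge0$. ∎
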